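# The componentwise condition number of M-matrix algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the minimal solution $\Phi$ of an M-matrix algebraic Riccati equation reacts, entry by entry, to small relative changes in a triplet representation of the coefficient matrix. Up to factors and additive terms polynomial in the dimension, we identify the condition number with a single trace, computable from one Sylvester equation. For singular irreducible coefficient matrices, the case of fluid queues, this holds for every drift, including the critical one where the Jacobian is singular. For nonsingular coefficient matrices it holds for $\Phi$ together with the vector $\mathbf 1-\Phi\mathbf 1$. In both cases a change of the load is the worst perturbation, up to the same polynomial terms. No bound depending only on the dimension exists, but a polynomial one holds for every model at all loads that are not relatively close to one of polynomially many exceptional values.

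## 1. Introduction

The subject of this paper is the equation
$$XCX-AX-XD+B=0,\tag{1.1}$$
where $X$ is $m\times n$ and
$$W=\begin{bmatrix}A&-B\\-C&D\end{bmatrix}$$
is an M-matrix of order $N=m+n$, either nonsingular or singular and irreducible. We assume $W\mathbf 1\ge\mathbf 0$, which can be arranged by a diagonal similarity. In the singular case this means $W\mathbf 1=\mathbf 0$.

The equation has a minimal nonnegative solution $\Phi$. Its main application is to fluid queues [16]. There $-W$ is the generator of a Markov chain, and a level rises at unit speed in the first $m$ states and falls at unit speed in the others. The entry $\Phi_{ij}$ is the probability that the level, starting upwards in state $i$, first returns to its initial value in state $j$.

These probabilities can be tiny, and much work has gone into algorithms that compute each of them with a small relative error [10, 12, 17, 18]. Such algorithms take as input a *triplet representation*, that is, the off-diagonal entries and the row sums of $W$. For linear problems the corresponding perturbation theory is complete: stationary vectors and inverses of M-matrices have componentwise condition number $O(N)$ with respect to these data [2, 13].

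Less is known for (1.1). Normwise bounds appear in [7, 8]. In particular, Guo and Higham [7] prove a Lipschitz bound, with a constant depending on $W$, for perturbations of a critical problem that keep $W$ singular. Derivatives with respect to parameters are computed in [1, 4]. The componentwise theory is due to Xue, Xu and Li [18]. Set
$$K=\Phi C-A,\qquad U=C\Phi-D,\qquad \mathcal R(X)=-KX-XU,$$
so that $\mathcal R$ is the negative of the Jacobian at $\Phi$. Their upper bounds involve $\mathcal R^{-1}$, through quantities such as $\kappa=\max_{ij}(\mathcal R^{-1}B)_{ij}/\Phi_{ij}$, which diverges as the drift of the queue tends to zero.

Najafi Kalyani and Poloni [11] extended the bound with $\kappa$ to quadratic vector equations. For multilinear PageRank they showed that its divergence disappears under perturbations that preserve stochasticity, and they asked whether something similar happens for the equations of queueing theory. That question is our starting point. The divergence at zero drift is not the only weakness of $\kappa$, as the next example shows.

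**Example 1.** Let $m=2$, $n=1$ and
$$W=\begin{bmatrix}\delta&0&-\delta\\0&2&-2\\0&-1&1+\delta\end{bmatrix}.$$
As $\delta\to0$ one finds $\Phi_{11}\to1/3$, $1-\Phi_{21}\sim\delta$ and $\kappa\sim2/(3\delta)$. However, $\operatorname{tr}(C\,\mathcal R^{-1}\Phi)\to1$, and by Theorem 4.3 below the condition number stays bounded.

We prove that the right quantity is
$$\gamma(s)=\operatorname{tr}(CZ_s),\qquad\text{where}\quad sZ_s-KZ_s-Z_sU=\Phi.\tag{1.2}$$
If $W$ is nonsingular, the componentwise condition number of $\bar\Phi=[\,\Phi\ \ \mathbf 1-\Phi\mathbf 1\,]$ satisfies (Theorem 4.3)
$$\frac{\gamma(0)}{n}\le\operatorname{cond}(\bar\Phi)\le10(N+1)^4\,(m+\gamma(0)).$$
If $W$ is singular and irreducible, at least one of $K,U$ is singular. Let $\sigma$ be its spectral gap, or the smaller gap if both are singular. Then (Theorem 4.6)
$$\frac{\gamma(N\sigma)}{3N^2}-2\le\operatorname{cond}(\Phi)\le40N^9\,(N+\gamma(N\sigma)).$$
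The number $\gamma(N\sigma)$ is finite at each critical problem and bounded near it. This answers the question of [11] for (1.1), with a matching lower bound.

Both lower bounds come from the one-parameter family
$$W_t=\operatorname{diag}(tI_m,I_n)\,W,\qquad t>0,\tag{1.3}$$
which changes the load of the queue by dividing all upward speeds by $t$. Along this family ill-conditioning is rare. For every $W$ there is a set $\Sigma$ of at most $2N^2$ numbers such that the condition number at $W_t$ is at most $40N^7t/\operatorname{dist}(t,\Sigma)$, however badly scaled $W$ is (Theorem 5.1). We have not tried to optimize the exponents.

Section 2 collects definitions and known results, and Section 3 proves three general inequalities. The two-sided bounds are derived in Section 4. Section 5 treats the dependence on the load, and Section 6 closes with open problems.

## 2. Useful results

### 2.1. Componentwise perturbation distance

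Inequalities and absolute values of matrices are taken entrywise. As in [11], we write $d(\tilde X,X)=\max_{ij}|\tilde X_{ij}-X_{ij}|/|X_{ij}|$, with $0/0=0$. For coefficient matrices, $d(\tilde W,W)$ denotes this distance applied to the off-diagonal entries and the row sums. The condition number is
$$\operatorname{cond}(\Phi)=\limsup_{\varepsilon\to0}\ \sup_{d(\tilde W,W)\le\varepsilon}\frac{d(\tilde\Phi,\Phi)}{\varepsilon},$$
and $\operatorname{cond}(\bar\Phi)$ is defined in the same way. For $\varepsilon<1$ these perturbations preserve nonsingularity, singularity and irreducibility. A tilde, or a subscript $t$, marks quantities belonging to $\tilde W$, or to $W_t$.

### 2.2. Results on Riccati equations

When $W$ is singular and irreducible, let $\mathbf p>\mathbf 0$ satisfy $\mathbf p^TW=\mathbf 0$ and $\mathbf p^T\mathbf 1=1$. Split it into blocks $\mathbf p_1,\mathbf p_2$ of lengths $m,n$. The *drift* is $\mu=\mathbf p_1^T\mathbf 1-\mathbf p_2^T\mathbf 1$, and the problem is *critical* if $\mu=0$.

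**Theorem 2.1** (see [3, 6, 7, 16]). *The minimal nonnegative solution satisfies $\Phi\mathbf 1\le\mathbf 1$, and $\Phi\le X$ whenever $X\ge0$ makes the left-hand side of (1.1) nonpositive.*

1. *If $W$ is nonsingular, $-K$ and $-U$ are nonsingular M-matrices.*
2. *If $W$ is singular and irreducible, then $\Phi>0$ and $-K,-U$ are irreducible M-matrices. The matrix $U$ is singular exactly when $\mu\le0$, and then $\Phi\mathbf 1=\mathbf 1$. The matrix $K$ is singular exactly when $\mu\ge0$.*

If $T$ is one of $K,U$ and is singular, then $0$ is a simple eigenvalue of $T$. We let $\sigma_T>0$ be the minimum of $-\operatorname{Re}\lambda$ over its other eigenvalues, with $\sigma_T=\infty$ if there are none. We define
$$\sigma=\sigma_U\ \text{ if }\mu<0,\qquad \sigma=\sigma_K\ \text{ if }\mu>0,\qquad \sigma=\min(\sigma_U,\sigma_K)\ \text{ if }\mu=0.$$

For $s>0$ we have
$$(s+\mathcal R)^{-1}X=\int_0^\infty e^{-sx}e^{Kx}Xe^{Ux}\,dx.\tag{2.1}$$
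Hence $\gamma$ is nonnegative and nonincreasing. We set $\gamma(0)=\lim_{s\downarrow0}\gamma(s)\in[0,\infty]$ and $\gamma(\infty)=0$.

Equation (1.1) can be written as $A\Phi-B=\Phi U$, or as $\Phi D-B=K\Phi$. With $J=\operatorname{diag}(I_m,-I_n)$, this gives
$$W\begin{bmatrix}\Phi\\I\end{bmatrix}=J\begin{bmatrix}\Phi\\I\end{bmatrix}U,\qquad \begin{bmatrix}I&\Phi\end{bmatrix}W=-K\begin{bmatrix}I&\Phi\end{bmatrix}J.\tag{2.2}$$
The eigenvalues of $JW$ are those of $U$ and of $-K$. For nonsingular $W$, the columns of $\left[\begin{smallmatrix}\Phi\\I\end{smallmatrix}\right]$ therefore span the stable invariant subspace of $JW$, and $\Phi$ depends smoothly on $W$.

Using the first identity in (2.2) for $W$ and the second for $\tilde W$, we get
$$-\tilde K(\tilde\Phi-\Phi)-(\tilde\Phi-\Phi)U=-\begin{bmatrix}I&\tilde\Phi\end{bmatrix}(\tilde W-W)\begin{bmatrix}\Phi\\I\end{bmatrix}.\tag{2.3}$$
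Its linearization in a direction $\dot W$ is
$$\mathcal R(\dot\Phi)=\mathcal E(\dot W):=-\begin{bmatrix}I&\Phi\end{bmatrix}\dot W\begin{bmatrix}\Phi\\I\end{bmatrix}.\tag{2.4}$$
For the family (1.3) at $t=1$, the right-hand side is $B-A\Phi=-\Phi U$.

### 2.3. Three classical theorems

The first is the matrix-tree theorem; see [11, Section 3] and [13].

**Theorem 2.2.** *The determinant of a $q\times q$ matrix $M$ is a homogeneous polynomial of degree $q$, with nonnegative coefficients, in the numbers $-M_{kl}$ ($k\ne l$) and $(M\mathbf 1)_k$. Consequently, if $W$ is singular and irreducible and $d(\tilde W,W)\le\varepsilon$, each ratio $p_k/p_l$ has relative change at most $2(N-1)\varepsilon+O(\varepsilon^2)$.*

The second is the *steepest increase* property, conjectured by O'Cinneide [14] and proved by Yao [19]: if $f$ is a phase-type density of order $q$, then $f(x)/x^{q-1}$ is nonincreasing. We use its matrix form.

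**Theorem 2.3.** *If a $q\times q$ matrix $T$ has nonnegative off-diagonal entries and no eigenvalue with positive real part, then $xTe^{Tx}\le(q-1)e^{Tx}$ for all $x\ge0$.*

To pass to this form, assume by continuity that $T$ is irreducible and stable, and set $\mathbf v=-T^{-1}\mathbf e_l>\mathbf 0$. Then $(e^{Tx})_{kl}/v_k$ is the phase-type density with initial state $k$ and subgenerator $\operatorname{diag}(\mathbf v)^{-1}T\operatorname{diag}(\mathbf v)$.

**Theorem 2.4** (Hayman [9, Chapter 5]). *Let $f$ be analytic and without zeros in the disc $|z-z_0|<r$. If $f$ takes each value at most $q$ times, counted with multiplicity, then $|f'(z_0)|\le4q|f(z_0)|/r$.*

## 3. Inequalities for M-matrices and rational functions

We begin with a version of the perturbation bound for M-matrices in which no inverse appears. Taking for $\mathbf g^T$ and $\mathbf h$ a row and a column of $M^{-1}$ gives a first-order bound of the type in [2, 13]. The proof imitates Tanaka's formula for local times.

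**Lemma 3.1.** *Let $M$ have nonpositive off-diagonal entries and $M\mathbf 1\ge\mathbf 0$. Let $\dot M$ have at most $q$ nonzero rows, with $\dot M\mathbf 1=\mathbf 0$ and $|\dot M_{kl}|\le\varepsilon|M_{kl}|$ for $k\ne l$. Then, for all $\mathbf g,\mathbf h\ge\mathbf 0$,*
$$|\mathbf g^T\dot M\mathbf h|\le q\varepsilon\left(|\mathbf g^TM|\,\mathbf h+\mathbf g^T|M\mathbf h|\right).$$

*Proof.* Fix an index $r$. The function $\varphi(u)=|u-h_r|-h_r$ is convex, with $\varphi(0)=0$ and $|\varphi(u)|\le u$ for $u\ge0$. Put $y_k=\varphi(h_k)$ and $\theta_k=\operatorname{sign}(h_k-h_r)$, a subgradient of $\varphi$ at $h_k$. The number $c_k=\theta_k(M\mathbf h)_k-(M\mathbf y)_k$ equals
$$\sum_{l\ne k}|M_{kl}|\big[\varphi(h_l)-\varphi(h_k)-\theta_k(h_l-h_k)\big]+(M\mathbf 1)_k\big[\varphi(0)-\varphi(h_k)+\theta_kh_k\big].$$
By convexity every bracket is nonnegative. For $k=r$ the first bracket is $|h_l-h_r|$. Therefore
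$$g_r\sum_{l\ne r}|M_{rl}|\,|h_l-h_r|\le\sum_kg_kc_k\le\mathbf g^T|M\mathbf h|+|\mathbf g^TM|\,\mathbf h.$$
Since $(\dot M\mathbf h)_r=\sum_{l\ne r}\dot M_{rl}(h_l-h_r)$, it remains to sum over the nonzero rows of $\dot M$. ∎

Integrating a bound $|\rho'(s)|\le\beta/s$ normally produces a logarithm, which in our application would depend on the scaling of $W$. For rational functions the logarithm can be replaced by the degree. The idea of comparing the trace and the norm of a finite-rank operator comes from the theory of Hankel operators [5].

**Lemma 3.2.** *Let $\rho(s)=\mathbf a^T(sI+R)^{-1}\mathbf b$, with real data and $R$ of order $r$. Let $s_0>0$, and suppose that $sI+R$ is invertible and $|\rho'(s)|\le\beta/s$ for all $s\ge s_0$. Then $|\rho(s_0)|\le\pi^2r\beta$.*

*Proof.* On $L^2(s_0,\infty)$ consider the integral operator with kernel
$$k(s,t)=\frac{\rho(s)-\rho(t)}{t-s}=\mathbf a^T(sI+R)^{-1}(tI+R)^{-1}\mathbf b.$$
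It has rank at most $r$, and its trace is $-\int_{s_0}^\infty\rho'=\rho(s_0)$. We have
$$|k(s,t)|\le\beta\,\frac{\log(s/t)}{s-t},\qquad \int_0^\infty\frac{\log(s/t)}{s-t}\,\frac{dt}{\sqrt t}=\frac{\pi^2}{\sqrt s}.$$
By Schur's test the operator has norm at most $\pi^2\beta$. The modulus of the trace is at most the rank times the norm. ∎

The last lemma is a standard Blaschke product estimate.

**Lemma 3.3.** *Let $\rho$ be a rational function vanishing at infinity, with at most $r$ poles counted with multiplicity, all in $\operatorname{Re}s\le-\sigma<0$. If $|\rho(s)|\le\beta/\operatorname{Re}s$ for $\operatorname{Re}s>0$, then $|\rho(0)|\le2er\beta/\sigma$.*

*Proof.* Let $-\lambda_k$ be the poles, and let $c=\sigma/(2r)$. The function
$$\rho(s)\prod_k\frac{s+\lambda_k}{s-2c-\bar\lambda_k}$$
is analytic for $\operatorname{Re}s\le c$ and vanishes at infinity. On the line $\operatorname{Re}s=c$ its modulus is $|\rho(s)|\le\beta/c$. The maximum principle gives $|\rho(0)|\le(\beta/c)(1+2c/\sigma)^r\le2er\beta/\sigma$. ∎

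## 4. Componentwise perturbation analysis

Both cases will be reduced to the following setting, in which irreducibility is not required. We call $(W,\Phi)$ a *stochastic pair* if:

- $W$ has nonpositive off-diagonal entries and $W\mathbf 1=\mathbf 0$;
- $\Phi\ge0$ solves (1.1) and $\Phi\mathbf 1=\mathbf 1$;
- $K$ has no eigenvalue with positive real part.

Then $U\mathbf 1=\mathbf 0$, so $U$ is the generator of a Markov chain, and (2.1) and (2.2) hold. For fixed $i,j$ we write
$$\mathbf g(x)^T=\mathbf e_i^Te^{Kx}\begin{bmatrix}I&\Phi\end{bmatrix}\ge\mathbf 0,\qquad \mathbf h(x)=\begin{bmatrix}\Phi\\I\end{bmatrix}e^{Ux}\mathbf e_j\ge\mathbf 0.$$

### 4.1. The role of $\gamma$

The semigroup $X\mapsto e^{Kx}Xe^{Ux}$ can amplify $\Phi$ by a large factor. We show that $\gamma$ controls this factor, and that on matrices with zero row sums the amplification is at most $2m$.

**Lemma 4.1.** *Let $(W,\Phi)$ be a stochastic pair.*

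1. *For all $s>0$, we have $sZ_s\le(m+\gamma(s))\,\Phi$.*
2. *If $\Delta\mathbf 1=\mathbf 0$ and $|\Delta|\le\varepsilon\Phi$, then $|e^{Kx}\Delta e^{Ux}|\le2m\varepsilon\,\Phi$ for all $x\ge0$.*

*Proof.* We use the classical reflection and transmission matrices of a strip [15]. Let $Y$ solve
$$Y'=C-DY-YA+YBY,\qquad Y(0)=0.$$
When $Y\ge0$, the right-hand side is nonnegative at each vanishing entry of $Y$. Hence $Y(x)\ge0$ as long as the solution exists. Put
$$E=e^{Kx}(I-\Phi Y),\qquad F=(I-Y\Phi)e^{Ux},\qquad P=E\Phi e^{Ux}=e^{Kx}\Phi F.$$
Differentiating, and using $K\Phi=\Phi D-B$ and $\Phi U=A\Phi-B$, we find
$$E'=E(BY-A),\qquad F'=(YB-D)F,\qquad P'=-EBF.$$
Thus $E$ and $F$ are nonnegative and invertible, and $0\le P\le P(0)=\Phi$. Since $\mathbf 1-Y\mathbf 1=F\mathbf 1>\mathbf 0$, the solution exists for all $x\ge0$, and $I-\Phi Y$ is a nonsingular M-matrix. Moreover $Y'=FCE$, because both sides solve $V'=(YB-D)V+V(BY-A)$ with $V(0)=C$.

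Let $G=(I-\Phi Y)^{-1}$. Then $EG=e^{Kx}$ and $G\Phi F=\Phi e^{Ux}$, so that $G'=G\Phi Y'G=\Phi e^{Ux}Ce^{Kx}$. Taking traces and using (2.1),
$$s\int_0^\infty e^{-sx}\operatorname{tr}G(x)\,dx=m+\gamma(s).\tag{4.1}$$
For each $k$, the matrix $G-G\mathbf e_k\mathbf e_k^TG/G_{kk}$ is the inverse of a principal submatrix of $I-\Phi Y$, bordered with zeros, so it is nonnegative. Multiplying by $G_{kk}$ and summing over $k$ gives $G^2\le(\operatorname{tr}G)G$. Hence
$$e^{Kx}\Phi e^{Ux}=EG^2\Phi F\le(\operatorname{tr}G)\,P\le(\operatorname{tr}G)\,\Phi,$$
and the first claim follows from (4.1).

For the second claim, apply Lemma 3.1 to $\mathbf g(x)$, $\mathbf h(x)$ and
$$M=\begin{bmatrix}I&-\Phi\\-Y&I\end{bmatrix},\qquad \dot M=\begin{bmatrix}0&\Delta\\0&0\end{bmatrix}.$$
Here $\mathbf g^TM=[\,\mathbf e_i^TE\ \ 0\,]$ and $M\mathbf h=\left[\begin{smallmatrix}0\\F\mathbf e_j\end{smallmatrix}\right]$ are nonnegative. Therefore $|e^{Kx}\Delta e^{Ux}|_{ij}=|\mathbf g^T\dot M\mathbf h|\le2m\varepsilon P_{ij}\le 2m\varepsilon\Phi_{ij}$. ∎

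In the queue, $G_{kk}(x)$ is the expected number of passages through the starting level in the starting state $k$ before the level has dropped by $x$. So $\gamma(s)$ counts the returns to a level before a drop of order $1/s$. We shall not need this interpretation.

### 4.2. A bound for the shifted Jacobian

**Theorem 4.2.** *Let $(W,\Phi)$ be a stochastic pair. Let $\dot W\mathbf 1=\mathbf 0$ and $|\dot W_{kl}|\le\varepsilon|W_{kl}|$ for $k\ne l$. For every $s_0>0$,*
$$\left|(s_0+\mathcal R)^{-1}\mathcal E(\dot W)\right|\le10N^4\varepsilon\,\sup_{s\ge s_0}sZ_s\le10N^4\varepsilon\,(m+\gamma(s_0))\,\Phi,$$
*where the supremum is taken entrywise.*

*Proof.* Fix $i,j$. By (2.1) and (2.4), the $(i,j)$ entry of $(s+\mathcal R)^{-1}\mathcal E(\dot W)$ is
$$\rho(s)=-\int_0^\infty e^{-sx}\,\mathbf g(x)^T\dot W\mathbf h(x)\,dx.$$
By (2.2) we have $\mathbf g^TW=-\mathbf g'^TJ$ and $W\mathbf h=J\mathbf h'$. Lemma 3.1 gives
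$$|\mathbf g^T\dot W\mathbf h|\le N\varepsilon\left(|\mathbf g'|^T\mathbf h+\mathbf g^T|\mathbf h'|\right).$$
Theorem 2.3 gives $x\mathbf g'\le(m-1)\mathbf g$ and $x\mathbf h'\le(n-1)\mathbf h$. Let $f=\mathbf g^T\mathbf h=2(e^{Kx}\Phi e^{Ux})_{ij}$. From $|z|=2\max(z,0)-z$ we obtain
$$x\left(|\mathbf g'|^T\mathbf h+\mathbf g^T|\mathbf h'|\right)\le2(N-2)f-xf'.$$
The function $f$ is nonnegative and grows at most polynomially. Integration by parts yields
$$-\int_0^\infty e^{-sx}xf'\,dx=\int_0^\infty(1-sx)e^{-sx}f\,dx\le\int_0^\infty e^{-sx}f\,dx=2(Z_s)_{ij}.$$
Combining these estimates,
$$|\rho'(s)|\le\int_0^\infty xe^{-sx}|\mathbf g^T\dot W\mathbf h|\,dx\le4N^2\varepsilon\,(Z_s)_{ij}.$$
Lemma 3.2, with $r=mn\le N^2/4$, proves the first inequality. The second follows from Lemma 4.1, since $\gamma$ is nonincreasing. ∎

### 4.3. The condition number in the nonsingular case

**Theorem 4.3.** *Let $W$ be nonsingular and $\bar\Phi=[\,\Phi\ \ \mathbf 1-\Phi\mathbf 1\,]$. Then*
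$$\frac{\gamma(0)}n\le\operatorname{cond}(\bar\Phi)\le10(N+1)^4(m+\gamma(0)).$$
*The lower bound already holds for the perturbations (1.3).*

*Proof.* Add an absorbing state to the second block, by setting
$$\bar W=\begin{bmatrix}W&-W\mathbf 1\\0&0\end{bmatrix}.$$
Consider the residual of $\bar\Phi$ in the Riccati equation of $\bar W$. Its first $n$ columns vanish by (1.1). Its row sums vanish because $\bar W\mathbf 1=\mathbf 0$ and $\bar\Phi\mathbf 1=\mathbf 1$. Hence the residual is zero. The new row of $C$ is zero, so $K$ and $\gamma$ are unchanged, and $(\bar W,\bar\Phi)$ is a stochastic pair of order $N+1$.

Since $K$ is stable, the operator $\mathcal R$ of this pair is invertible. Let $s_0\to0$ in Theorem 4.2 and use (2.4). In any direction of relative size $\varepsilon$, the derivative of $\bar\Phi$ is bounded in modulus by $10(N+1)^4(m+\gamma(0))\varepsilon\,\bar\Phi$. This holds at every nonsingular $W$, and $\gamma(0)$ is continuous in $W$. Integrating along the segment from $W$ to $\tilde W$ shows that zero entries remain zero, and proves the upper bound.

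For the family (1.3) at $t=1$, equation (2.4) gives $\dot\Phi=-Z_0U$, and hence $\dot U=-CZ_0U$. Because $(W_t)_u=W_{tu}$, it follows that for every $t>0$
$$t\,\frac{d}{dt}\log\det(-U_t)=-\gamma_t(0).\tag{4.2}$$
The off-diagonal entries of $U_t$ are $|D_{kl}|+(C\Phi_t)_{kl}$, and
$$-U_t\mathbf 1=(D\mathbf 1-C\mathbf 1)+C(\mathbf 1-\Phi_t\mathbf 1).$$
By Theorem 2.2, $\det(-U_t)$ is a polynomial of degree at most $n$ in the entries of $\bar\Phi_t$, with nonnegative coefficients independent of $t$. Its logarithmic derivative at $t=1$ therefore has modulus at most $n\operatorname{cond}(\bar\Phi)$. ∎

**Remark 4.4.** Let $\Psi$ be the minimal nonnegative solution of the dual equation $C-DY-YA+YBY=0$. The matrix $Y(x)$ of Lemma 4.1 increases to $\Psi$, bordered with a zero row. So (4.1) gives $m+\gamma(0)=\operatorname{tr}(I-\Phi\Psi)^{-1}$. If $\varrho$ is the spectral radius of $\Phi\Psi$, this trace lies between $1/(1-\varrho)$ and $m/(1-\varrho)$.

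### 4.4. The condition number in the singular case

Now $\mathcal R$ may be singular. Following the idea of [11], we restrict it to matrices with zero row sums. We first treat nonpositive drifts.

**Proposition 4.5.** *Let $W$ be singular and irreducible, with $\mu\le0$ and $n\ge2$.*

1. *Fix $s\ge0$. If $d(\tilde W,W)\le\varepsilon$ and $\tilde\mu\le0$, then, as $\varepsilon\to0$,*
$$d(\tilde\Phi,\Phi)\le10N^4\Big(1+\frac{4em^2n\,s}{\sigma_U}\Big)(m+\gamma(s))\,\varepsilon+o(\varepsilon).$$
2. *The limit $L=\lim_{t\downarrow1}d(\Phi_t,\Phi)/(t-1)$ exists, and*
$$L\ge\frac{\gamma(N\sigma_U)-n}{3nN}.$$

*Proof.* By Theorem 2.1, $(W,\Phi)$ is a stochastic pair and $\Phi>0$. Equip $\mathcal Z=\{\Delta:\Delta\mathbf 1=\mathbf 0\}$ with the norm $\|\Delta\|=\max_{ij}|\Delta_{ij}|/\Phi_{ij}$. This space is invariant under $\mathcal R$. The restriction $\mathcal R_0$ has eigenvalues $-\lambda-\lambda'$, where $\lambda$ is an eigenvalue of $K$ and $\lambda'$ is a nonzero eigenvalue of $U$. Their real parts are at least $\sigma_U$.

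For $\Delta\in\mathcal Z$ and $\operatorname{Re}s>0$, Lemma 4.1 and (2.1) give
$$|(s+\mathcal R)^{-1}\Delta|\le\frac{2m\|\Delta\|}{\operatorname{Re}s}\,\Phi.\tag{4.3}$$
Applying Lemma 3.3 to each entry, we get $\|\mathcal R_0^{-1}\|\le4em^2n/\sigma_U$.

*Upper bound.* As $\varepsilon\to0$, every limit point of $\tilde\Phi$ is a nonnegative solution of (1.1) with unit row sums. It dominates $\Phi$, which also has unit row sums, so it equals $\Phi$. Thus $\tilde\Phi\to\Phi$ and $\tilde K\to K$. Equation (2.3) is a linear equation in $\mathcal Z$ whose operator tends to $\mathcal R_0$. Therefore
$$\tilde\Phi-\Phi=\mathcal R_0^{-1}\mathcal E(\tilde W-W)+o(\varepsilon).\tag{4.4}$$
For $s>0$, write $\mathcal R_0^{-1}=(I+s\mathcal R_0^{-1})(s+\mathcal R_0)^{-1}$ and apply Theorem 4.2. The case $s=0$ follows by letting $s\downarrow0$ in the resulting bound for $\mathcal R_0^{-1}\mathcal E$.

*Lower bound.* The stationary vector of $W_t$ is proportional to $(\mathbf p_1/t,\mathbf p_2)$, so $\mu_t<0$ for $t>1$. By (4.4), $L=\|\mathcal R_0^{-1}(\Phi U)\|$. Set $s=N\sigma_U$ and $\gamma=\gamma(s)$. Since
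$$Z_sU=(s+\mathcal R)^{-1}(\Phi U)=\big(I-s(s+\mathcal R)^{-1}\big)\mathcal R_0^{-1}(\Phi U),$$
inequality (4.3) gives $|Z_sU|\le L'\Phi$, where $L'=(2m+1)L$.

Choose $c$ with $(CZ_s)_{cc}\ge\gamma/n$, and let $\mathbf z^T$ be row $c$ of $CZ_s$. For $l\ne c$ we have $(C\Phi)_{cl}\le U_{cl}$. The last bound and Lemma 4.1 then give
$$|(\mathbf z^TU)_l|\le L'U_{cl},\qquad z_l\le\frac{m+\gamma}{s}\,U_{cl}\qquad(l\ne c).\tag{4.5}$$

Let $\boldsymbol\nu>\mathbf 0$ satisfy $\boldsymbol\nu^TU=\mathbf 0$ and $\nu_c=1$. Use a hat to denote deletion of the index $c$, and let $\mathbf u^T=(U_{cl})_{l\ne c}$. By irreducibility $(-\hat U)^{-1}\ge0$, and $\hat{\boldsymbol\nu}^T=\mathbf u^T(-\hat U)^{-1}$. The vector $\mathbf y=\mathbf z-z_c\boldsymbol\nu$ has $y_c=0$ and $\mathbf y^TU=\mathbf z^TU$. Hence $|\hat{\mathbf y}^T\hat U|\le L'\mathbf u^T$, and so $|\hat{\mathbf y}|\le L'\hat{\boldsymbol\nu}$. In particular $z_l\ge(\gamma/n-L')\nu_l$. Comparing with the second inequality in (4.5),
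$$\frac{U_{cl}}{\nu_l}\ge\theta:=s\,\frac{\gamma/n-L'}{m+\gamma}\qquad(l\ne c).$$

This is a Doeblin condition for the time-reversed generator $V=\operatorname{diag}(\boldsymbol\nu)^{-1}U^T\operatorname{diag}(\boldsymbol\nu)$, because $V_{lc}=U_{cl}/\nu_l$. Indeed, $V-\theta(\mathbf 1\mathbf e_c^T-I)$ is again a generator, and it acts as $V+\theta I$ on row vectors with zero sum. It follows that $\theta\le\sigma_U=s/N$, that is,
$$L'\ge\frac\gamma n-\frac{m+\gamma}{N}=\frac{m(\gamma-n)}{nN}.$$
The claim follows from $L'\le3mL$. ∎

Positive drifts are handled by transposition, as in [7]. Let $\Pi_k=\operatorname{diag}(\mathbf p_k)$, and let $W^*$ be the coefficient matrix with blocks
$$A^*=\Pi_2^{-1}D^T\Pi_2,\quad B^*=\Pi_2^{-1}B^T\Pi_1,\quad C^*=\Pi_1^{-1}C^T\Pi_2,\quad D^*=\Pi_1^{-1}A^T\Pi_1.$$
It is irreducible and has zero row sums, stationary vector $(\mathbf p_2,\mathbf p_1)$ and drift $-\mu$. Transposing (1.1) shows that
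$$\Phi^*=\Pi_2^{-1}\Phi^T\Pi_1,\qquad U^*=\Pi_1^{-1}K^T\Pi_1,\qquad K^*=\Pi_2^{-1}U^T\Pi_2,\qquad\gamma^*=\gamma.\tag{4.6}$$
If $d(\tilde W,W)\le\varepsilon$, Theorem 2.2 gives $d(\tilde W^*,W^*)\le(2N-1)\varepsilon+O(\varepsilon^2)$. It also shows that the relative changes of $\Phi_{ij}$ and $\Phi^*_{ji}$ differ, to first order, by at most $2(N-1)\varepsilon$.

**Theorem 4.6.** *Let $W$ be singular and irreducible, with arbitrary drift. Then*
$$\frac{\gamma(N\sigma)}{3N^2}-2\le\operatorname{cond}(\Phi)\le40N^9\,(N+\gamma(N\sigma)).$$
*The lower bound already holds for the perturbations (1.3). In addition, $\operatorname{cond}(\Phi)\le20N^5(N+\gamma(0))$.*

*Proof.* For $\tilde W$ close to $W$, either $\mu,\tilde\mu\le0$ or $\mu,\tilde\mu\ge0$.

In the first case, if $n=1$ then $\tilde\Phi=\Phi=\mathbf 1$. Otherwise we use Proposition 4.5 with $s=N\sigma\le N\sigma_U$. Since $m^2n\le4N^3/27$, we have $1+4em^2nN\le2N^4$, and the first-order constant is at most $20N^8(N+\gamma(N\sigma))$. With $s=0$ it is at most $10N^4(N+\gamma(0))$.

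In the second case we apply these bounds to $W^*$. Returning to $W$ multiplies the constants by $2N-1$ and adds $2(N-1)$. This proves both upper bounds.

The lower bound is trivial if $\sigma=\infty$. If $\mu\le0$ and $\sigma=\sigma_U$, it follows from the second part of Proposition 4.5. Otherwise $\mu\ge0$ and $\sigma=\sigma_K$, and we apply that part to $W^*$. From the definitions, $(W_t)^*=t\,(W^*)_{1/t}$, so the minimal solution for $(W^*)_{1/t}$ is $t^{-1}\Pi_2^{-1}\Phi_t^T\Pi_1$. Consequently
$$\lim_{t\uparrow1}\frac{d(\Phi_t,\Phi)}{1-t}\ge\frac{\gamma(N\sigma)-m}{3mN}-1\ge\frac{\gamma(N\sigma)}{3N^2}-2.\qquad∎$$

The proof also shows that $\Phi$, $K$ and $U$ are continuous at a critical $W$. Both gaps are positive there, so $\gamma(N\sigma)$ remains bounded near $W$. It is not bounded uniformly over all $W$.

**Example 2.** Let $m=n=2$, $B=C=I$ and $A=D=I+\delta\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, with $\delta>0$. This is a critical problem. The matrix $\Phi$ has eigenvectors $(1,1)^T$ and $(1,-1)^T$, with eigenvalues $1$ and $q=1+2\delta-2\sqrt{\delta+\delta^2}$. Hence
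$$\sigma=2\sqrt{\delta+\delta^2},\qquad \gamma(s)=\frac1s+\frac q{s+2\sigma}.$$
By Theorem 4.6, $\operatorname{cond}(\Phi)$ has exact order $\delta^{-1/2}$ as $\delta\to0$. Thus the bounds of [2, 13], which depend only on the dimension, have no literal analogue for (1.1).

A bound of that kind does hold for absolute errors weighted by the stationary vector.

**Corollary 4.7.** *If $W$ is singular and irreducible and $d(\tilde W,W)\le\varepsilon$, then $p_i|\tilde\Phi_{ij}-\Phi_{ij}|\le20N^5\varepsilon+o(\varepsilon)$ for all $i,j$.*

*Proof.* Since $U^*\mathbf 1\le\mathbf 0$, (4.6) gives $\mathbf p_1^TK\le\mathbf 0$. Hence $\mathbf p_1^Te^{Kx}\le\mathbf p_1^T$, and $p_i\,s(Z_s)_{ij}\le1$ for all $s>0$. If $\mu,\tilde\mu\le0$, then (4.4) and the first inequality of Theorem 4.2, with $s_0\to0$, give the constant $10N^4$. Otherwise apply this to $W^*$, as in the previous proof, and use $p_i\Phi_{ij}=p_{m+j}\Phi^*_{ji}$. ∎

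## 5. Conditioning as a function of the load

Identity (4.2) expresses $\gamma(0)$ through logarithmic derivatives of algebraic functions of low degree. Such derivatives can be large only near a few points.

**Theorem 5.1.** *Let $W$ be nonsingular, or singular and irreducible. There is a set $\Sigma\subset[0,\infty)$, with $0\in\Sigma$ and at most $2N^2$ elements, such that for all $t\in(0,\infty)\setminus\Sigma$*
$$\gamma_t(0)\le\frac{N^2\,t}{\operatorname{dist}(t,\Sigma)}.$$
*Consequently $\operatorname{cond}(\bar\Phi_t)$ in the nonsingular case, and $\operatorname{cond}(\Phi_t)$ in the singular case, are at most $40N^7t/\operatorname{dist}(t,\Sigma)$.*

*Proof.* Suppose first that $W$ is nonsingular. The polynomial $\chi(\lambda,t)=\det(\lambda I-JW_t)$ is monic of degree $N$ in $\lambda$ and has degree at most $m$ in $t$. Moreover $\chi(0,t)=\pm t^m\det W$. The discriminant in $\lambda$ of its squarefree part is a nonzero polynomial in $t$ of degree at most $(2N-1)m$. Let $\Sigma_0\subset\mathbb C$ consist of its zeros and of $0$.

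Fix $t_0>0$ outside $\Sigma_0$. In the disc with center $t_0$ and radius $\operatorname{dist}(t_0,\Sigma_0)$, the roots $\lambda(t)$ of $\chi$ are analytic and do not vanish. A nonconstant root satisfies $\psi(\lambda(t),t)=0$ for an irreducible factor $\psi$ of $\chi$. For each $c\in\mathbb C$, the polynomial $\psi(c,\cdot)$ is nonzero, since otherwise $\psi$ would be a constant multiple of $\lambda-c$. This polynomial has degree at most $m$, and it is divisible by $c-\lambda(t)$ as an analytic function. So $\lambda(t)$ takes each value at most $m$ times, and Theorem 2.4 gives
$$\left|\frac{\lambda'(t_0)}{\lambda(t_0)}\right|\le\frac{4m}{\operatorname{dist}(t_0,\Sigma_0)}.$$
The same bound is trivial for constant roots. For real $t$ near $t_0$, $\det U_t$ is a product of $n$ of these roots. By (4.2),
$$\gamma_{t_0}(0)\le\frac{4mn\,t_0}{\operatorname{dist}(t_0,\Sigma_0)}.$$
We take $\Sigma=\{|z|:z\in\Sigma_0\}$, and use $|t_0-z|\ge|t_0-|z||$ and $4mn\le N^2$.

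If $W$ is singular, apply this result to $W+\delta I$, with exceptional set $\Sigma^\delta$. Along some sequence $\delta\to0$, the at most $2N^2$ elements of $\Sigma^\delta$ converge in $[0,\infty]$. Let $\Sigma$ be the set of finite limits. By Theorem 2.1, the minimal solution for $(W+\delta I)_t$ is at most $\Phi_t$. Each of its limit points is a nonnegative solution for $W_t$, so it converges to $\Phi_t$. Fatou's lemma, applied to
$$\gamma(0)=\int_0^\infty\operatorname{tr}(Ce^{Kx}\Phi e^{Ux})\,dx,$$
carries the bound over to the limit.

The last statement follows from Theorems 4.3 and 4.6, because $N\ge2$ and $t\ge\operatorname{dist}(t,\Sigma)$. ∎

In particular, for $T\ge80N^7$, the set of values of $\log t$ at which the condition number exceeds $T$ has Lebesgue measure $O(N^9/T)$, uniformly in $W$.

## 6. Conclusions

Under triplet perturbations, the componentwise conditioning of (1.1) is described, up to polynomial terms in $N$, by one value of the scalar function $\gamma$. Neither a singular Jacobian nor widely separated rates make the problem ill-conditioned by themselves. Ill-conditioning beyond those polynomial terms can always be detected by changing the load, and it is confined to small neighborhoods of a few loads. As a by-product, Lemma 3.1 gives a perturbation inequality for M-matrices that involves no inverse.

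Several questions remain open. The exponents in our bounds are probably far from optimal. For nonsingular $W$, our lower bound concerns $\bar\Phi$, and $\Phi$ alone can be better conditioned. Finally, we do not treat quasi-birth-death processes. There the level is discrete, and periodicity rules out a direct analogue of Theorem 2.3.
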